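# Control for Contiguous Coalitions in Two-Dimensional Parliamentary Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

When parties and voters lie on a line, a chair can efficiently decide how to promote a contiguous coalition by adding or deleting parties. This paper asks what contiguity is worth when politics has a second dimension. We consider proportional plurality elections without a threshold, in which parties and voters are given as points.

In the plane, what matters is the side (coalition or opposition) that the chair does *not* change. If this side occupies $q$ connected regions of the political map, we solve control in time $m^{O(\sqrt q)}$ times a polynomial, for $m$ parties and any budget. When the chair also has a favored party, this bound requires the voters to be listed individually, a requirement that cannot be dropped unless P = NP.

Under the Exponential Time Hypothesis, the exponent $\sqrt q$ is optimal for five of the six non-immune problems, even if the side being changed is contiguous. In three dimensions, all six are NP-hard even if a plane separates the coalition from the opposition.

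## 1 Introduction

Barr, Hartman, Aumann and Kraus [2025] introduced control for coalitions. A chair adds or deletes a limited number of parties so that a coalition reaches a target share of the votes, possibly while a favored party keeps a target share within the coalition. For general preferences, every variant is either immune or hard. On a line, every non-immune variant is polynomial when the coalition is *contiguous*, meaning that no opposition party lies between two of its members.

Parties are often placed on two axes, such as an economic one and a cultural one. Contiguity still makes sense there. Color each point of the plane by the side of its nearest party, and ask whether a color forms one connected region. The arguments for the line, however, break down. An interval has two ends, so two added parties achieve whatever more parties could. In the plane, the border between the two sides can be long and winding, and each party along it may matter.

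This paper shows that contiguity nevertheless makes control tractable in the plane, provided that it is required of the correct side.

| Problem | Line [Barr et al., 2025] | Plane, $q=1$ | Plane, any $q$ | $\mathbb R^3$, sides separated by a plane |
|---|---|---|---|---|
| CC-ACP | P | P (C9) | $m^{O(\sqrt q)}$ (T8), tight (T11) | NP-hard (T12) |
| CC-DOP | P | P (C9) | $m^{O(\sqrt q)}$ (T8) | NP-hard (T12) |
| CCFP, all four types | PP; P if the coalition is contiguous | PP (C9); NP-hard if compact (T10) | $m^{O(\sqrt q)}$ if extensive (T8), tight (T11) | NP-hard (T12) |

*Table 1: Summary of results. The problems and the compact and extensive representations are defined in Section 2. "PP" means polynomial for the extensive representation, and "tight" assumes the Exponential Time Hypothesis (ETH). Polynomial factors are omitted. CC-AOP and CC-DCP are immune.*

**Contributions.** Our main result is a single algorithm for all the control problems in the plane. Its exponent is $O(\sqrt q)$, where $q$ counts the regions of the side that the chair leaves untouched. The budget, the number of parties in a region and the shapes of the regions are unrestricted. For example, raising the share of a contiguous coalition by deleting opposition parties is polynomial. If a line separates the two sides, every variant is polynomial for the extensive representation.

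We then show that the assumptions are needed. Contiguity of the other side does not suffice, so adding parties to a contiguous coalition is NP-hard in the plane. Under ETH the square root is optimal for every non-immune problem except possibly CC-DOP, for which we prove no planar lower bound. Finally, even separation by a hyperplane does not suffice in three dimensions.

**Organization.** Section 2 defines the problems and the parameter $q$, and Section 3 collects two general lemmas. Section 4 treats the plane and Section 5 treats three dimensions. Section 6 lists open questions.

### 1.1 Related Work

Control by adding and deleting candidates goes back to Bartholdi et al. [1992]. Our problems are those of Barr et al. [2025]. Their later paper [Barr et al., 2026] adds bribery, voter control and thresholds, and its results on party control are hardness and immunity results for general preferences.

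**Euclidean Preferences.** Single-winner plurality control by adding or deleting candidates is polynomial for single-peaked voters [Faliszewski et al., 2011]. Control by adding candidates is NP-hard in the plane [Godziszewski and Sznajd, 2023]. We are not aware of an earlier tractable planar case of coalition control with an unbounded budget. We take the positions as input, since finding them is hard [Peters, 2017].

**Facility Location.** Adding coalition parties is the follower's problem in a discrete Voronoi game with prescribed sites (see de Berg et al. [2019]). Marx and Pilipczuk [2015] use separators of the Voronoi diagram of an unknown solution to solve many planar selection problems with exponent $O(\sqrt k)$, where $k$ is the solution size. We borrow their idea of decomposing the unknown solution, and their guard points. Our exponent is independent of $k$, which can be linear in $m$ when $q=1$, and we also handle deletions. The closest results we know to the case $q=1$ concern hitting sets for line-separable disks [Liu and Wang, 2024] and sites in convex position [Singireddy et al., 2023].

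**Techniques.** The parameter $q$ plays the role that the number of terminal faces plays for planar Steiner trees [Kisfaludi-Bak et al., 2020]. We use the classical lifting of Delaunay triangulations to a paraboloid [Edelsbrunner and Seidel, 1986], and the description of triangulations by linear boundary equations [De Loera et al., 1996].

## 2 Model and Definitions

There is a set $P$ of $m$ parties, which are distinct points of $\mathbb Q^d$, and there are $n$ voters, also points of $\mathbb Q^d$. A voter $v$ prefers $p$ to $p'$, written $p\succ_v p'$, if she is closer to $p$. No voter is equidistant from two parties.

For a set $R\subseteq P$ of running parties, $T_v(R)$ is the top party of $v$ in $R$. We write $N(R,p)$ for the number of voters with $T_v(R)=p$, and $N(R,Y)$ for the sum over $p\in Y\cap R$. The parties are split into two nonempty *sides*, the coalition $C$ and the opposition $P\setminus C$.

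**Objectives.** In *control for coalition* (CC), the chair needs $N(R,C)\ge\varphi n$ for a given $\varphi\in(0,1]$. In *control for coalition and favored party* (CCFP), a party $p_F\in C$ and a ratio $\rho\in[0,1]$ are also given. The party $p_F$ runs by default and must keep running, and the chair additionally needs $N(R,p_F)\ge\rho\,N(R,C)$.

**Control Variants.** The chair acts on one side, the *controlled side*. The other is the *fixed side* $U$. A set $R_0\supseteq U$ runs by default. When deleting, $R_0=P$. When adding, the parties of $P\setminus R_0$ are called *spoilers*. (Spoilers of the fixed side could never run, so we omit them from $P$.)

> **Question:** Can the chair meet the objectives by adding (respectively, deleting) at most $k$ parties of the controlled side?

The four types are adding or deleting coalition parties (ACP, DCP) and adding or deleting opposition parties (AOP, DOP). CC-AOP and CC-DCP are immune [Barr et al., 2025], which leaves six problems.

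**Representations.** The *extensive* representation lists the voters one by one. The *compact* representation lists voter positions with multiplicities in binary. We denote the length of the compact input by $L$.

### 2.1 Contiguity

**Definition 1 (Neighbors).** Two parties are *neighbors* if some closed ball contains them and no other party of $P$.

Thus neighbors are the top two choices of some conceivable voter. Equivalently, some sphere passes through both and has all other parties strictly outside. Equivalently again, their Voronoi cells share a facet.

**Definition 2 (Regions).** A *region* of a side is a connected component of the neighbor graph restricted to that side. A side with one region is *contiguous*. A region is *unbounded* if one of its parties has an unbounded Voronoi cell. The parameter $q$ is the number of regions of the fixed side, with all unbounded regions counted as one.

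For $d=1$, the regions of the coalition are the coalition-intervals of Barr et al. [2025], and the two notions of contiguity agree.

## 3 Technical Lemmas

We begin with a standard property of Voronoi diagrams, which gives simple sufficient conditions for contiguity.

**Lemma 1.** *The parties inside an open ball, or an open half-space, induce a connected subgraph of the neighbor graph.*

*Proof.* A half-space can be replaced by a large ball containing the same parties. So let $D$ be an open ball with center $c$. After shrinking and moving $D$ slightly, no two parties are equidistant from $c$.

Given a party $p\in D$, walk straight to $c$ from a point near $p$, chosen so that no point of the walk is equidistant from three parties. Whenever the nearest party changes from $p'$ to $p''$, these two are neighbors. The difference of the squared distances to them is affine along the walk, so $p''$ is closer to $c$ than $p'$ is. Hence $p$ is connected within $D$ to the party nearest to $c$. ∎

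**Corollary 2.** *If a hyperplane strictly separates the two sides, both are contiguous. If the convex hull of $C$ contains no opposition party, all regions of the opposition are unbounded.*

*Proof.* The first claim is immediate. For the second, each opposition party lies in an open half-space free of coalition parties. This half-space contains a vertex of the convex hull of $P$, and such a vertex has an unbounded cell. ∎

The next lemma isolates a device from the subset-sum reductions of Barr et al. [2025]. Consider an election with $n'$ voters, fixed side $U$ and controlled side $X$. A set $K\subseteq X$ *captures* a voter $v$ if $T_v(U\cup K)\in K$. Let $c(K)$ be the number of captured voters.

**Lemma 3.** *Add a party $p_F$ to the coalition, together with one voter who ranks it first. Suppose that each old voter prefers some party of $U$ to $p_F$. When $U\cup K\cup\{p_F\}$ runs, $p_F$ gets one vote. The coalition gets $1+c(K)$ votes if it is the controlled side, and $1+n'-c(K)$ votes otherwise.*

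*Consequently, for each control type and each integer $0\le\tau\le n'$, we can choose $k,\varphi,\rho$ so that CCFP has a solution exactly when $c(K)=\tau$ for some $K\subseteq X$.*

*Proof.* The vote counts are immediate. Let $k=|X|$, and in the adding problems make all of $X$ spoilers. Let $n^*$ be the coalition's total when $c(K)=\tau$, and set $\varphi=n^*/(n'+1)$ and $\rho=1/n^*$. The two objectives say that the total is at least $n^*$ and at most $n^*$. ∎

## 4 Control in the Plane

Theorem 8 gives the algorithm, and Corollary 9 lists polynomial cases. Theorem 10 shows that the dependence on $n$ is needed for CCFP. Theorem 11 gives the lower bound in terms of $q$.

The algorithm describes a running set by a convex piecewise linear surface, and assembles the surface from triangles. Two ideas make this efficient. First, we keep only the Delaunay triangles that touch the fixed side or $p_F$, and extend their planes to close the gaps. The resulting surface determines all the relevant votes and all the necessary deletions, and each of its triangles is near the fixed side or the frame around the instance, or near $p_F$. Second, the edges inside a region are present whatever the chair does. The dynamic program need not remember a spanning forest of them, because a forest carries no circulation.

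### 4.1 Technical Proofs for the Plane

**Guards and Anchors.** For each pair of neighbors, compute a disk as in Definition 1. For each voter, take a disk centered at her position that contains $P$. Choose a triangle $\Delta$ containing all these disks in its interior. Its three corners form the set $Z$ of *guards*. In $P\cup Z$, old neighbors remain neighbors, and every voter ranks the guards last.

The set of *anchors* is $A=U$ for CC and $A=U\cup\{p_F\}$ for CCFP. Let $B=A\cup Z$. Restrict the neighbor graph of $P\cup Z$ to $B$, remove the three sides of $\Delta$, and let $\mathcal F$ be a spanning forest of the result.

The forest $\mathcal F$ has at most $q+4$ components. To see this, take a party whose Voronoi cell is unbounded in $P$. Its cell in $P\cup Z$ is bounded, so one of its new neighbors is a guard. Hence every component contains a guard, $p_F$, or a bounded region.

From now on we use only three geometric facts: the voters' rankings, that $P$ is interior to $\Delta$, and that the edges of $\mathcal F$ join neighbors. They are witnessed by finitely many strict inequalities of polynomial bit length. We may therefore perturb $P\cup Z$ so that no three points are collinear and no four are cocircular. It suffices to move the points one at a time within a fine grid, avoiding $O(m^3)$ lines and circles.

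**Nodes.** Let $\mathcal H$ be the set of affine functions on $\mathbb R^2$ that agree with $x\mapsto|x|^2$ at three points of $P\cup Z$. A *node* has a position in $\Delta$ and a height.

- Each $p\in P\cup Z$ gives a *real* node with position $p$ and height $|p|^2$.
- Whenever the graphs of three functions of $\mathcal H$ meet in a single point over $\Delta$, that point gives an *auxiliary* node.

Real and auxiliary nodes are distinct objects even when they coincide. A pair of real nodes is a *forest side* if it is an edge of $\mathcal F$, and a *frame side* if it is a side of $\Delta$. Every other pair of nodes is a *free side*.

**Definition 3 (Tile).** A *tile* $t$ consists of three nodes whose positions form a nondegenerate triangle, and a *label* $h\in\mathcal H$ for each free side. Let $f_t$ be the affine function interpolating the three heights. We require:

1. each label $h$ satisfies $h=f_t$ on its side and $h\le f_t$ on the triangle;
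2. if the closed triangle contains a point of $B$, then that point is a corner and all three nodes are real.

The number $J$ of tiles is $m^{O(1)}$.

**Definition 4 (Surface).** A *surface* $\Sigma$ is a set of tiles whose triangles triangulate $\Delta$, such that adjacent tiles have the same nodes, and the same label if there is one, on their common side. Its *vertices* are the nodes of its tiles.

The functions $f_t$ of a surface combine into a continuous function $f_\Sigma$ on $\Delta$. Every point of $B$ is a real vertex of $\Sigma$.

The *boundary* $\partial t$ of a tile is the formal sum of its sides, directed counterclockwise and carrying their labels, **with the forest sides left out**. Reversing a side negates it. For a multiset of tiles, we add the boundaries. We write $\partial\Delta$ for the sum of the three counterclockwise frame sides.

Lemma 4 shows that a single linear equation guarantees both that the tiles fit together and that the result is convex.

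**Lemma 4.** *A finite multiset $\Sigma$ of tiles is a surface if and only if $\partial\Sigma=\partial\Delta$. In that case $f_\Sigma$ is convex.*

*Proof.* In a surface all interior sides cancel, so $\partial\Sigma=\partial\Delta$.

Conversely, suppose that $\partial\Sigma=\partial\Delta$, and put the forest sides back. With labels ignored, the full boundary of each tile is a circulation on the nodes, and so is $\partial\Delta$. The sum of the full boundaries minus $\partial\Delta$ is therefore a circulation supported on $\mathcal F$. Since $\mathcal F$ is a forest, this circulation is zero. So the forest sides cancel too.

Comparing winding numbers, every generic point of $\Delta$ lies in exactly one tile. Every side other than a frame side also occurs, reversed, in a second tile, with the same nodes and label. Thus the tiles that have a given side cover a neighborhood in $\Delta$ of each of its inner points. No other tile can have a corner there. Hence $\Sigma$ is a surface.

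For convexity, consider an interior side. We claim that some affine $h$ equals $f_\Sigma$ on it and is at most $f_\Sigma$ on both adjacent tiles. For a free side, take its label. For a forest side, take a circle through its ends with all other points of $P\cup Z$ outside, and write it as $|x|^2=h(x)$. Then $h(p)\le|p|^2$ on $P\cup Z$, and both tiles have only real nodes, so this $h$ works.

Therefore $f_\Sigma$ is convex along every segment that avoids the vertices. By continuity it is convex on $\Delta$. ∎

**Costs.** A tile *owns* a party $p$ if it contains $p+(\delta,\delta^2)$ for all small $\delta>0$. In a surface, each party has exactly one owner. A tile $t$ that owns $p$

- *adds* $p$ if $p\notin R_0$ and the real node $p$ is a node of $t$;
- *deletes* $p$ if $p\in R_0$ and $f_t(p)>|p|^2$.

The *cost* of $t$ is the number of parties it adds or deletes. No tile adds or deletes an anchor. For a surface $\Sigma$, let $R(\Sigma)$ be the result of applying all these changes to $R_0$.

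A set $R\subseteq P$ *fits* $\Sigma$ if it contains every party that is a real vertex of $\Sigma$, and $f_\Sigma(p)\le|p|^2$ for all $p\in R$. Two facts follow directly from the definitions.

- **(F1)** $R(\Sigma)$ fits $\Sigma$.
- **(F2)** If $R$ fits $\Sigma$, then $\Sigma$ adds only parties of $R\setminus R_0$ and deletes only parties of $R_0\setminus R$.

**Votes.** Suppose a tile has corners $a,x,y$ in counterclockwise order, with $a\in A$. Then $x,y\in P\cup Z$. The tile *takes voter $v$ from $a$* if
$$T_v(A)=a\qquad\text{and}\qquad y\succ_v a\succ_v x .$$
Lemma 5 says that each vote lost by an anchor is taken exactly once.

**Lemma 5.** *Let $R$ fit a surface $\Sigma$, and let $a\in A$. Then $N(A,a)-N(R,a)$ is the sum, over the tiles of $\Sigma$, of the number of voters that the tile takes from $a$.*

*Proof.* Since $A\subseteq R$, only voters with $T_v(A)=a$ can vote for $a$ in $R$. Fix such a voter and define
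$$g(x)=f_\Sigma(x)-2\langle v,x\rangle+|v|^2-|v-a|^2 .$$
The function $g$ is convex and $g(a)=0$. For $p\in R$ we have $g(p)\le|v-p|^2-|v-a|^2$. At every real vertex $p$, including the guards, equality holds.

Let $x_1,\dots,x_r$ be the vertices adjacent to $a$, in counterclockwise order. All of them are real. So $g(x_i)\neq0$, and $g(x_i)<0$ exactly when $x_i\succ_v a$.

Suppose that all $g(x_i)>0$. Then $a$ is a local minimum of $g$, hence a global one. So no party of $R$ is closer to $v$ than $a$ is. The voter votes for $a$, and no tile takes her.

Otherwise, $v$ prefers some $x_i$ to $a$. This $x_i$ is not a guard, so it belongs to $R$, and $v$ does not vote for $a$. The directions in which $g$ decreases from $a$ form a convex cone that contains no two opposite directions. As $a$ is interior to $\Delta$, the indices with $g(x_i)<0$ form a nonempty proper cyclic interval. Exactly one $i$ has $g(x_i)>0>g(x_{i+1})$, so exactly one tile takes $v$. ∎

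Lemma 6 represents any running set by a surface that stays close to $B$.

**Lemma 6.** *Every $R$ with $A\subseteq R\subseteq P$ fits a surface $\Sigma$ such that:*

1. *every edge of $\mathcal F$ is a side of a tile of $\Sigma$;*
2. *every tile of $\Sigma$ shares a vertex with a tile of $\Sigma$ that has a vertex in $B$.*

*Proof.* Take the Delaunay triangulation of $R\cup Z$. It triangulates $\Delta$, and it contains $\mathcal F$, because each edge of $\mathcal F$ has an empty circle. Let $\mathcal D$ be the set of its triangles with a corner in $B$.

For $\sigma\in\mathcal D$, let $h_\sigma\in\mathcal H$ agree with $|x|^2$ at the corners of $\sigma$. The Delaunay property and general position give $h_\sigma(p)<|p|^2$ at every other point of $R\cup Z$. Define
$$f=\max_{\sigma\in\mathcal D}h_\sigma,\qquad Q_\sigma=\{x\in\Delta: f(x)=h_\sigma(x)\}.$$
Then $f(p)\le|p|^2$ on $R$, and $\sigma\subseteq Q_\sigma$. The convex polygons $Q_\sigma$ subdivide $\Delta$ and meet face to face.

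*Triangulating each polygon.* Write $\sigma=axy$ with $a\in B$. The side $ax$ is either a side of $\Delta$ or shared with another triangle $\sigma'\in\mathcal D$. In the latter case, $Q_\sigma$ lies in the half-plane $h_\sigma\ge h_{\sigma'}$, which is bounded by the line $ax$. The same holds for $ay$.

So $Q_\sigma$ lies within the angle of $\sigma$ at $a$. It consists of $\sigma$ and possibly one more convex polygon, attached along $xy$. The corners of that polygon are $x$, $y$ and corners of $Q_\sigma$. Triangulate it by a fan from $x$.

*The pieces agree.* Fix $\sigma'\ne\sigma$. If a corner of $Q_{\sigma'}$ lies in $Q_\sigma$, it is a corner of $Q_\sigma$, since the polygons meet face to face. If a corner $z$ of $\sigma'$ lies in $Q_\sigma$, then $h_\sigma(z)=f(z)=|z|^2$, so $z$ is a corner of $\sigma$. Hence no vertex lies in the relative interior of a side of any triangle, and we have a triangulation of $\Delta$.

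*Nodes and labels.* Give real nodes to the corners of the triangles in $\mathcal D$. Each side of $\Delta$ is a side of such a triangle, so every other vertex is interior to $\Delta$. Such a vertex is a corner of some $Q_\sigma$, where two non-parallel lines $h_\sigma=h_{\sigma'}$ and $h_\sigma=h_{\sigma''}$ meet. Give it the corresponding auxiliary node. Label each free side by the function $h_\sigma$ of one of its two triangles.

Condition 1 of Definition 3 holds because $h_\sigma\le f$. Condition 2 holds because the triangles of $\mathcal D$ at a point of $B$ cover a neighborhood of that point in $\Delta$.

We have obtained a surface with $f_\Sigma=f$ and all real vertices in $R\cup Z$, so $R$ fits it. Property 1 holds because the triangles at an edge of $\mathcal F$ belong to $\mathcal D$. Property 2 holds because each fan triangle shares $x$ with its $\sigma$. ∎

We use the following theorem of Demaine et al. [2005]. *If a planar graph has $s$ vertices such that every vertex is within distance $r$ of one of them, where $r,s\ge1$, then its treewidth is $O(r\sqrt s)$.*

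Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a boundary. Lemma 7 shows that the surfaces of Lemma 6 can be built while remembering few sides.

**Lemma 7.** *There is a bound $w=O(\sqrt q)$ such that every surface as in Lemma 6 can be assembled from single tiles by repeated disjoint unions of two sets, with $\|\partial\Sigma'\|\le w$ for every set $\Sigma'$ that occurs.*

*Proof.* Let $\Gamma$ be the graph on the tiles in which two tiles are adjacent if they share a free side. Its degree is at most three.

Extend $\Gamma$ by adding the vertices of the surface, an edge from each tile to each of its three vertices, and the edges of $\mathcal F$. The extended graph is planar. Indeed, draw each tile as a point inside its triangle, and note that the edges of $\Gamma$ cross only free sides.

Now contract each component of $\mathcal F$. This gives at most $q+4$ vertices, and by property 2 every vertex is within distance four of one of them. Since $\Gamma$ is still a subgraph, it has a tree decomposition with bags of size at most $b=O(\sqrt q)$.

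Root the decomposition, and assign each tile to the highest bag containing it. For a bag $W$, let $\Sigma_W$ be the set of tiles assigned to $W$ or below it. Build $\Sigma_W$ by uniting, one at a time, the sets of the children of $W$ and the tiles assigned to $W$.

Every edge of $\Gamma$ that leaves an intermediate set has an endpoint in $W$. This is clear if its inner endpoint is assigned to $W$. Otherwise the inner endpoint lies in $\Sigma_{W'}$ for a child $W'$. The outer endpoint then occurs in a bag at or below $W'$ but is assigned above $W'$, so it lies in $W$.

Hence at most $3b$ edges leave the set. Its boundary consists of the corresponding free sides and at most three frame sides. Take $w=3b+3$. ∎

### 4.2 Few Regions

**Theorem 8.** *In the plane, CC-ACP and CC-DOP are solvable in time $m^{O(\sqrt q)}L^{O(1)}$. All four CCFP problems are solvable in time $m^{O(\sqrt q)}(n+L)^{O(1)}$.*

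*Proof.* We describe the algorithm for CCFP, and then adapt it to CC.

**(1) Per-Tile Calculation.** List all tiles. In an adding problem, discard those that delete a party. For each remaining tile, compute its boundary, its cost, the number $\lambda_1$ of voters it takes from parties of $U$, and the number $\lambda_2$ of voters it takes from $p_F$. All these quantities are extended additively to multisets of tiles.

**(2) Dynamic Programming.** The *record* of a multiset $\Sigma$ is
$$\big(|\Sigma|,\ \partial\Sigma,\ \mathrm{cost}(\Sigma),\ \lambda_1(\Sigma),\ \lambda_2(\Sigma)\big).$$
A record is *admissible* if $|\Sigma|\le J$, $\|\partial\Sigma\|\le w$, the cost is at most $k$, and $\lambda_1,\lambda_2\le n$.

- Base case: store the admissible records of single tiles.
- Recursive step: for $j=2,\dots,J$, store every admissible record of size $j$ that is the sum of two stored records.

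**(3) Objective Check.** For each stored record with boundary $\partial\Delta$, compute
$$n_U=N(A,U)-\lambda_1,\qquad n_F=N(A,p_F)-\lambda_2 .$$
Let $n_C=n_U$ if the coalition is the fixed side, and $n_C=n-n_U$ otherwise. Answer "yes" if and only if some such record has $n_C\ge\varphi n$ and $n_F\ge\rho\,n_C$.

**Correctness.** Suppose the answer is "yes". The accepted record belongs to a multiset $\Sigma$, which is a surface by Lemma 4. The set $R(\Sigma)$ arises from $R_0$ by at most $k$ permitted changes. By (F1) and Lemma 5, it gives $n_C$ votes to the coalition and $n_F$ votes to $p_F$. So the chair succeeds.

Conversely, let $R$ be a successful running set, and let $\Sigma$ be its surface from Lemma 6. By (F2), no tile of $\Sigma$ was discarded, and the cost of $\Sigma$ is at most $k$. By Lemma 5, its values $n_C$ and $n_F$ are the vote counts under $R$, and $\lambda_1,\lambda_2\le n$. Since costs and $\lambda$-values are nonnegative, all sets in the assembly of Lemma 7 have admissible records. By induction they are all stored, so the answer is "yes".

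**Time Complexity.** There are $m^{O(1)}$ labeled sides, and hence $m^{O(w)}$ boundaries of norm at most $w$. The number of admissible records is $m^{O(\sqrt q)}(n+1)^2$, and each pair of them is considered once.

For CC, drop $\lambda_2$ and the bound on $\lambda_1$. For each size, boundary and cost, keep only the best value of $\lambda_1$. This is the smallest value if $U=C$, and the largest otherwise. Every stored record still belongs to a multiset of tiles, so a "yes" remains correct. Along the assembly of Lemma 7, the stored value is at least as good as the true one, so a "no" remains correct. The table now has $m^{O(\sqrt q)}$ entries of polynomial length. ∎

The constant in the exponent is large, and we have not tried to reduce it. Combining the theorem with Corollary 2 gives the following.

**Corollary 9.** *In the plane, CC is polynomial for the compact representation, and CCFP is polynomial for the extensive representation, whenever $q$ is bounded by a constant. This includes:*

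1. *AOP and DOP, if the coalition is contiguous;*
2. *ACP and DCP, if the opposition is contiguous or the convex hull of the coalition contains no opposition party;*
3. *all four types, if a line strictly separates the two sides.*

On the line, CCFP with a contiguous coalition is polynomial even for the compact representation. This does not carry over, because the subset-sum instances of Barr et al. [2025] can be rearranged into two rows. In all our reductions, voters are finally moved slightly to break ties, without changing any strict comparison.

**Theorem 10.** *In the plane, all four CCFP problems are NP-hard for the compact representation, even if a line strictly separates the two sides.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_r$ and a target $\tau\le\sum_i a_i$. For each $i$, place a controlled party at $(10i,1)$, a fixed party at $(10i,-1)$, and $a_i$ voters at $(10i,1)$. These voters are captured exactly when the $i$-th controlled party runs. Place $p_F$ and its voter at $(0,1)$ or $(0,-1)$, in the row of the coalition, and apply Lemma 3. ∎

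### 4.3 Many Regions

We reduce from *Grid Tiling with inequalities*. The input consists of integers $\kappa\ge2$ and $M$, and a nonempty set $Y_z\subseteq[M]^2$ for each $z\in[\kappa]^2$. Let $e_1,e_2$ be the unit vectors. The task is to choose $y^z\in Y_z$ for all $z$, so that $y^z_i\ge y^{z+e_i}_i$ whenever $z$ and $z+e_i$ are both in $[\kappa]^2$.

This problem is NP-hard and W[1]-hard in $\kappa$. Under ETH it has no $f(\kappa)M^{o(\kappa)}$ algorithm for any computable $f$ [Marx and Sidiropoulos, 2014; Cygan et al., 2015, Section 14.4]. These sources use $\le$, which is equivalent after reversing $[M]$.

**Theorem 11.** *In the plane, CC-ACP and all four CCFP problems are NP-hard and W[1]-hard in $q$. Under ETH, none of them is solvable in time $f(q)(n+L)^{o(\sqrt q)}$ for a computable $f$. This holds for the extensive representation, even if the controlled side is contiguous.*

*Proof.* Let $\varepsilon=1/(20M^2)$.

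**Parties.** For each $z\in[\kappa]^2$ and $y\in Y_z$, place a controlled party at $z+\varepsilon y$. These parties form *cluster* $z$, and $y$ is the *value* of the party.

Color the square $[i,i+1]\times[j,j+1]$, for $0\le i,j\le\kappa$, black if $i+j$ is odd and white otherwise. Place a fixed party at the center of each black square. For CCFP, place $p_F$ and its voter at $(0,0)$.

**Voter Positions.** A *link* is a pair $\ell=(z,z')$ with $z'=z+e_i$ and at least one end in $[\kappa]^2$. It is *inner* if both ends are in $[\kappa]^2$. Let $\mu$ be its midpoint. The link borders exactly one black square, whose center is $u=\mu+\nu/2$ for a unit vector $\nu\perp e_i$. For $\alpha,\beta\in\{\frac12,\frac32,\dots,M+\frac12\}$, define
$$v(\ell,\alpha,\beta)=\mu+\varepsilon\,\frac{\alpha+\beta}{2}\,e_i+\varepsilon\,\frac{\alpha-\beta}{2}\,\nu .$$
Write $v$ for this point. Up to errors in $[0,4M^2\varepsilon^2]=[0,\varepsilon/5]$, we have
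$$\begin{aligned}
|v-u|^2&=\tfrac14-\varepsilon\tfrac{\alpha-\beta}{2},\\
|v-(z+\varepsilon y)|^2&=\tfrac14+\varepsilon\big(\tfrac{\alpha+\beta}{2}-y_i\big),\\
|v-(z'+\varepsilon y)|^2&=\tfrac14+\varepsilon\big(y_i-\tfrac{\alpha+\beta}{2}\big).
\end{aligned}$$
Subtracting the first line from the other two gives $\varepsilon(\alpha-y_i)$ and $\varepsilon(y_i-\beta)$. Both have absolute value at least $\varepsilon/2$, so the errors do not affect their signs.

Every other party, including $p_F$, is at distance more than $0.9$ from $v$, while $|v-u|<0.6$. Therefore:

> The voter $v(\ell,\alpha,\beta)$ is captured exactly when cluster $z$ has a running party with $y_i>\alpha$, or cluster $z'$ has a running party with $y_i<\beta$.

**Heavy Voters.** Take the positions $v(\ell,\alpha,\alpha)$ for all inner links $\ell$ and all $\alpha$, and let $H$ be their number. All of them are captured if and only if:

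- **(a)** every cluster has a running party; and
- **(b)** for each inner link $(z,z+e_i)$, the largest running $y_i$ in cluster $z$ is at least the smallest running $y_i$ in cluster $z+e_i$.

Indeed, the two extreme values of $\alpha$ give (a). Given (a), a position is missed exactly when $\alpha$ lies above the former number and below the latter. With one running party per cluster, (b) is the Grid Tiling condition.

For CC-ACP, put one voter at each heavy position, make all controlled parties spoilers, and set $k=\kappa^2$ and $\varphi=1$. By (a), a solution adds exactly one party per cluster. So the two instances are equivalent.

**Light Voters.** For CCFP, we enforce one party per cluster by counting. For each $z\in[\kappa]^2$ and $i\in\{1,2\}$, add one voter at each of the positions
$$v\big((z,z+e_i),\alpha,\tfrac12\big)\ \ (\alpha<M),\qquad v\big((z-e_i,z),M+\tfrac12,\beta\big)\ \ (\beta>1).$$
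There are $\Lambda=4\kappa^2M$ light voters in all.

Under (a), the number captured for a given $z$ and $i$ is $M+1+\max y_i-\min y_i$, where the extrema range over the running parties of cluster $z$. So the total is at least $\Lambda_0=2\kappa^2(M+1)$, with equality exactly when each cluster has one running party. Note that $\Lambda_0\le\Lambda$.

Put $\Lambda+1$ voters at each heavy position, and let $\tau=(\Lambda+1)H+\Lambda_0$. By uniqueness of division by $\Lambda+1$, exactly $\tau$ voters are captured if and only if all heavy voters and exactly $\Lambda_0$ light voters are captured. This happens if and only if the running parties form a Grid Tiling solution. Lemma 3 now gives equivalent instances of all four CCFP problems.

**Parameters.** The instances have size polynomial in $\kappa$ and $M$. The fixed side has $O(\kappa^2)$ parties, so $q=O(\kappa^2)$, and the lower bounds follow.

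It remains to check contiguity. The open disk of radius $0.9$ around the center of a white square contains the clusters at its corners, and no center of a black square. It contains $p_F$ only for the square $[0,1]^2$. Each inner link borders a white square other than this one, so by Lemma 1 all clusters lie in one region. If $p_F$ is on the controlled side, the disk of $[0,1]^2$ joins it to cluster $(1,1)$. ∎

## 5 Control in Three Dimensions

Theorem 12 shows that Corollary 9 has no analogue in space unless P = NP. The proof uses the familiar fact that points on two skew lines have a complete bipartite Delaunay graph.

We reduce from two NP-hard problems on bipartite graphs.

- *Partial Vertex Cover:* can at most $k$ vertices cover at least $\tau$ edges? [Apollonio and Simeone, 2014; Joret and Vetta, 2015]
- *Balanced Biclique:* is there a $K_{b,b}$ subgraph? Equivalently, can at most $2b$ vertices span at least $b^2$ edges? [Garey and Johnson, 1979, Problem GT24]

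**Theorem 12.** *In $\mathbb R^3$, all six non-immune problems are NP-hard for the extensive representation, even if a plane strictly separates the two sides.*

*Proof.* Take a bipartite graph with both parts indexed by $[r]$ and with edge set $E$. We may assume that the target, $\tau$ or $b^2$, is at most $|E|$. Let $\delta=1/(10r)$.

The controlled parties are $x_i=(i,0,0)$ and $y_j=(0,j,2r)$, one for each vertex. The fixed parties are $u_i=(i,0,-\delta)$. For each edge $ij$, place a voter at
$$v=(i,j,\zeta),\qquad \zeta=r+\frac{i^2-j^2}{4r}\in\Big(\frac{3r}4,\frac{5r}4\Big).$$
The choice of $\zeta$ gives $j^2+\zeta^2=i^2+(\zeta-2r)^2$. Call this common value $D$. Then
$$\begin{aligned}
|v-x_{i'}|^2&=D+(i-i')^2,\\
|v-y_{j'}|^2&=D+(j-j')^2,\\
|v-u_{i'}|^2&=D+(i-i')^2+2\zeta\delta+\delta^2 .
\end{aligned}$$
Since $0<2\zeta\delta+\delta^2<1$, the voter's best fixed party is $u_i$, and she prefers exactly $x_i$ and $y_j$ to it. Hence a set of running controlled parties captures precisely the edges that it covers.

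The horizontal plane at height $-\delta/2$ separates the sides. Place a coalition party $p_F$ and one voter at $(0,0,10r)$ or $(0,0,-10r)$, on the coalition's side of this plane. The vote counts of Lemma 3 apply.

For the adding problems, all $x_i$ and $y_j$ are spoilers. Partial Vertex Cover asks whether $k$ additions can capture at least $\tau$ voters. For the deleting problems, Balanced Biclique asks whether $2b$ deletions can leave at least $b^2$ edge voters uncaptured.

In ACP and DOP, these conditions say that the coalition's total is at least a certain number $n^*$. We set $\varphi=n^*/n$, and $\rho=0$ for CCFP. In AOP and DCP, they say that the total is at most a certain number $n^*\ge1$. We set $\varphi=1/n$ and $\rho=1/n^*$. ∎

## 6 Conclusion and Future Work

In the plane, the number of regions of the side that the chair leaves alone bounds the difficulty of coalition control, whatever the budget. On the line, the numbers of regions of the two sides differ by at most one, which hides this asymmetry. In three dimensions, contiguity of both sides is no longer enough.

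**Deleting Opposition Parties.** Theorem 11 does not cover CC-DOP. Its reduction needs either an objective that rewards capturing voters or a favored party that enforces an exact count, and CC-DOP has neither. We do not determine whether the exponent $\sqrt q$ is optimal for this problem.

**Control of Both Sides.** A chair who can change both sides may destroy the forest on which our algorithm relies. It would be interesting to know whether such control remains polynomial when a line separates the sides.

**Electoral Thresholds.** Lemma 5 counts only the total loss of each anchor. A threshold depends on the votes of every party, so it calls for a different accounting.
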